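# Label or Store: Query and Storage Budgets for Heterogeneous Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted estimation of heterogeneous treatment effects (HTEs) seeks to replace expensive factual outcomes with cheap records of covariates and treatments. In this paper, we show that this replacement requires quadratic storage, even when the baseline outcome is a single neuron of $d$ Gaussian covariates. A learner that stores about $d$ unlabeled records, or about $d^2$ bits, needs a number of outcomes independent of $d$. A learner that queries about $d$ outcomes needs only about $d$ bits. We prove that there is no compromise between the two. For every $c>0$, a one-pass learner with $d^{1-c}$ adaptive queries and $d^{2-c}$ bits is inconsistent on every stream of polynomial length. The lower bound is unconditional and allows unlimited computation. Together with a bound for sublinear storage, it determines the whole region of polynomial budgets that permit consistent estimation, apart from its boundary.

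## 1. Introduction

Decisions in medicine, advertising and public policy depend on how the effect of a treatment varies across subgroups. When these effects are estimated from observational data, treated and control units differ in their covariates, and the estimate must be adjusted for this confounding.

The outcomes are often the costly part of the data. A vaccination registry records who was treated, but an antibody level requires a laboratory test. Qin et al. (2021) therefore introduced HTE estimation with a budget on outcome queries. The hope is that cheap records can carry most of the burden, so that only a small selected set needs outcomes.

Such methods assume that the cheap records are kept in a pool. A learner trained online keeps little more than its parameters, although it may see far more records than any pool holds. Can it achieve the same savings? The question is sharpest when the effect is simple and the confounding is high-dimensional. An unconstrained learner can then estimate the effect with far fewer outcomes than it would need to fit the baseline.

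We answer this question for a baseline consisting of one neuron, such as a logistic unit with an output bias. Suppose that $d^a$ records arrive, for any fixed $a>1$. The learner may query $d^b$ of them on arrival and may store $d^s$ bits. Consistent estimation is then possible in the following cases.

| | $s<1$ | $1<s<2$ | $s>2$ |
|---|---|---|---|
| $0<b<1$ | no | **no** | yes |
| $b>1$ | no | yes | yes |

The bold entry is the main result. A learner with $d^{0.99}$ outcomes and room for $d^{0.99}$ complete records cannot distinguish a randomized study with a constant positive effect from a confounded study with no effect.

Two difficulties stand in the way. Extractor-based memory lower bounds stop at linear memory for Gaussian covariates. Moreover, the outcomes reveal the hidden direction of the neuron, and the learner chooses them adaptively.

We make three contributions. First, we prove a nearly quadratic memory bound for detecting a hidden Gaussian index at constant signal strength. Second, we show that adaptively selected outcomes can be simulated from a few random linear measurements fixed in advance, which extends that bound to active learners. Third, we combine these results with matching algorithms to obtain the table.

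Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the lower bounds and Section 5 the algorithms. Section 6 concludes. The longer proofs are in the appendix.

## 2. Related Work

Following Qin et al. (2021), acquisition rules for HTE estimation have been based on information gain (Jesson et al., 2021) and on counterfactual covering (Wen et al., 2025). Addanki et al. (2022) and Gao et al. (2026) gave guarantees for budgeted experiments with linear models. Minimax rates with all outcomes observed were obtained by Kennedy et al. (2024) and Liu & Neykov (2026). These works do not restrict storage. Hopkins et al. (2021) studied active classification with bounded memory and enriched queries.

Quadratic memory lower bounds began with parity learning (Raz, 2016). We borrow the high-moment potential of Raz (2017) and Garg et al. (2018), but their extractor condition fails here. A spherical cap of measure $e^{-L}$ for the direction $u$ and a half-space of measure $e^{-q}$ for $x$ shift $u\cdot x$ by about $\sqrt{Lq/d}$. The resulting memory bound $Lq$ therefore cannot exceed order $d$.

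For Gaussian linear regression, Sharan et al. (2019) and OpenAI (2026) reached quadratic memory, with sample lower bounds concerning high precision. Dudeja & Hsu (2024) treated non-Gaussian component analysis through communication complexity. A recent preprint (arXiv:2612.42591) studies one-pass testing against a simple null in high dimensions. Theorem 2 below belongs to this line of work, and we claim no priority for it in isolation. To our knowledge, the joint lower bound on queries and storage is new.

Several other ingredients have known sources. Hiding a direction by matching moments comes from statistical query lower bounds (Diakonikolas et al., 2017; 2021). Our removal of caps resembles the outlier removal of Dunagan & Vempala (2004), and Lemma 3 is related to the subspace sampling of Klartag & Regev (2011). The algorithms adapt multiaccuracy boosting (Hébert-Johnson et al., 2018; Kim et al., 2022), GLM-tron (Kakade et al., 2011) and the estimating equation of Robins et al. (1992).

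## 3. Problem Setup

A unit has covariates $X\sim\gamma=\mathcal N(0,I_d)$, a treatment $T\in\{0,1\}$ and potential outcomes $Y_0,Y_1\in[-4,4]$. The HTE is $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$. An estimate $h$ is judged by
$$\epsilon_{\rm PEHE}(h)=\int (h-\tau)^2\,d\gamma .$$

**Assumption 1 (Identification).** Units are i.i.d., $Y=Y_T$, and $(Y_0,Y_1)\perp T\mid X$. The propensity $\pi(x)=P(T=1\mid X=x)$ is an unknown function with values in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$.

**Assumption 2 (Outcome model).** For unknown $|w_0|\le1$, $\|w\|\le2$ and $\|\theta\|\le1$,
$$\mu(x)\triangleq\mathbb E[Y_0\mid X=x]=w_0+\sigma(w\cdot x),\qquad \tau(x)=\theta\cdot\phi(x).$$
The known features $\phi:\mathbb R^d\to\mathbb R^r$ satisfy $\phi_1\equiv1$, $\mathbb E\phi\phi^\top=I_r$ and $\|\phi\|\le C_\phi$, where $r$ and $C_\phi$ are fixed.

**Assumption 3 (Link).** The known link $\sigma:\mathbb R\to[-1,1]$ is nondecreasing, 1-Lipschitz and infinitely differentiable outside a finite set. It is not a rational function.

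The logistic, probit, hyperbolic tangent and clipped linear links all qualify. The features may describe, for example, a fixed collection of subgroups.

**Definition 1 (Budgeted learner).** An $(N,B,S)$-learner has at most $2^S$ states and a fixed initial state $M_0$. At step $i\le N$, it uses $(M_{i-1},X_i,T_i)$ to decide whether to query $Y_i$. It then computes $M_i$ from these quantities and the answer, if any. It makes at most $B$ queries and computes $h$ from $M_N$. All maps may be arbitrary measurable functions, and may depend on $i$ and on a random seed that is not charged to storage.

This is stream-based active learning (Settles, 2012) with a storage budget. We study
$$\mathcal R_d(N,B,S)=\inf_{(N,B,S)\text{-learners}}\ \sup_{P}\ \mathbb E_P\,\epsilon_{\rm PEHE}(h),$$
where $P$ ranges over the laws satisfying the assumptions.

A *machine* is a deterministic finite-state process that updates its state from each record in turn. We write $\mathrm{negl}$ for a quantity that decays faster than every inverse power of the dimension, uniformly over machines. Implicit constants may depend on all fixed parameters.

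## 4. Theory

We first recall some Gaussian inequalities. We then prove a memory bound without queries, show how to eliminate queries, and apply both results to a pair of observational studies.

**Proposition 1.** *Let $X$ be a standard Gaussian vector.*

*(a) (Boucheron et al., 2013.) If $f$ is $\lambda$-Lipschitz, then $f(X)-\mathbb Ef$ is sub-Gaussian with variance proxy $\lambda^2$, and hence $\mathbb Ee^{(f-\mathbb Ef)^2/(4\lambda^2)}\le\sqrt2$. The $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. A coordinate of a uniform unit vector in $\mathbb R^n$ is sub-Gaussian with proxy $1/n$.*

*(b) (Pisier, 1986.) For Lipschitz $f$, $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{2\|\nabla f\|^2}$.*

*(c) (Chen et al., 2015.) Let $X^1,\dots,X^p$ be jointly Gaussian and marginally standard, with joint covariance at most $\lambda I$. Then $\mathbb E\prod_jf_j(X^j)\le\prod_j\|f_j\|_{L^\lambda(\gamma)}$ for all $f_j\ge0$.*

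**Definition 2 (Hidden-index stream).** Fix $a\ge1$ and $\zeta\in(0,1/10)$, and put $N=\lfloor n^a\rfloor$ and $\omega=N^{-5}$. Let $u$ be a uniform unit vector in $\mathbb R^n$, and let $p$ be a distribution on a finite set. Under $P_1$, the records $(X_i,O_i)_{i\le N}$ are independent given $u$, with $X_i\sim\mathcal N(0,I_n)$ and
$$P_1(O_i=o\mid X_i,u)=p(o)\,\{1+g_i(o,u\cdot X_i)\}.$$
Each $g_i(o,\cdot)$ and its first two derivatives are bounded by $1/2$. Moreover,
$$|\mathbb E\,g_i(o,Z)g_i(o,Z')|\le\omega^2\tag{1}$$
whenever $Z,Z'$ are jointly Gaussian, standard, and have correlation at most $n^{-\zeta}$ in absolute value. Under $P_0$, every $g_i$ is replaced by zero.

**Theorem 2.** *Let $n$ be large, and run a machine with at most $n^{2-10\zeta}$ bits on a hidden-index stream. The laws of its final state under $P_1$ and $P_0$ are within $3/N$ in total variation.*

*Proof.* The argument closes a loop between two facts. The machine cannot gain much information over an interval unless three of its states name a small cap containing $u$. Three states cannot name such a cap unless much information was gained over an interval that ended earlier. Thus, with high probability, there is no first interval with a large gain. Appendix A gives the complete proof. □

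**Remark.** The signal $g_i$ may have constant amplitude. Condition (1) requires only that nearly orthogonal directions produce nearly uncorrelated signals.

The next lemma produces a covariate vector from any query region that is not too rare, together with its exact index $u\cdot x$. It uses only measurements taken before the region was chosen.

**Lemma 3.** *Fix $\zeta,C>0$ and put $\kappa=\lceil d^\zeta\rceil$. Suppose we are given $\kappa^3$ independent standard Gaussian vectors and their inner products with an unknown fixed $u\in\mathbb R^d$. For every fixed $A$ with $\gamma(A)\ge d^{-C}$, a randomized procedure outputs a pair $(x,u\cdot x)$ such that the law of $x$ is within $\mathrm{negl}$ of $\gamma(\cdot\mid A)$ in total variation.*

*Proof.* Normalized signed sums of the given vectors are standard Gaussian and have known indices. We choose a sum that lies in $A$, and correct the selection bias by rejection sampling. Appendix B gives the complete proof. □

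We now construct the two studies. Write $z=u\cdot x$, $\bar t=2t-1$ and $Y=4y$ with $y\in\{\pm1\}$. For a number $\Delta\in(0,1)$ and a function $\psi$, define
$$p_0(t,y\mid z)=\frac14\Big(1+\frac{y\,(\sigma(z)+\Delta\bar t/2)}4\Big),\qquad p_1(t,y\mid z)=\frac14\big(1+\bar t\psi(z)\big)\Big(1+\frac{y\,\sigma(z)}4\Big).$$
Study $p_0$ is randomized, with $w_0=-\Delta/2$ and $\tau\equiv\Delta$. Study $p_1$ has propensity $(1+\psi)/2$, with $w_0=0$ and $\tau\equiv0$. Their difference is described by
$$g((t,y),z)\triangleq8(p_1-p_0)=2\bar t\,\psi(z)+\tfrac12\bar t\,y\,\{\psi(z)\sigma(z)-\Delta/2\}.$$

**Lemma 4.** *For every integer $k\ge1$, there are $\Delta>0$ and $\psi$, independent of $d$, with the following properties for every $o=(t,y)$.*

*(a) We have $|\psi|\le1-2\eta$. The function $g(o,\cdot)$ has bounded derivatives of all orders, and $|g|,|g'|,|g''|\le1/2$.*

*(b) If $(Z,Z')\sim\mathcal N(m,\Sigma)$ with $\|m\|+\|\Sigma-I\|\le\varepsilon\le1/2$, then for $0\le l\le k$,*
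$$|\mathbb E\,g^{(l)}(o,Z)\,g^{(l)}(o,Z')|\le C_k\,\varepsilon^{k-l}.$$

*Proof.* Let $\Omega$ be the complement of the finite set in Assumption 3. Since $\sigma$ is continuous and not rational, the functions $z^j$ and $z^j\sigma(z)$, $0\le j\le2k$, are linearly independent on $\Omega$. The Gaussian integrals of a test function against them can therefore be prescribed freely. Choose $\psi_1\in C_c^\infty(\Omega)$ such that, for standard Gaussian $Z$,
$$\mathbb E\,\psi_1(Z)Z^j=0,\qquad \mathbb E\,\psi_1(Z)\sigma(Z)Z^j=\mathbb EZ^j\qquad(0\le j\le2k).$$
Put $\psi=\Delta\psi_1/2$. Part (a) holds when $\Delta$ is small.

By construction, $g(o,\cdot)$ is orthogonal to all polynomials of degree at most $2k$. Integration by parts shows that $g^{(l)}(o,\cdot)$ is orthogonal to those of degree at most $2k-l$. The expectation in (b) is a smooth function of $(m,\Sigma)$. A derivative of order $j$ at $(0,I)$ multiplies the standard bivariate density by a polynomial of degree at most $2j$, so it vanishes for $j\le k-l$. Taylor's theorem gives (b). □

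**Theorem 5.** *Fix $a\ge1$ and $c\in(0,1)$. There is $\Delta>0$ such that*
$$\mathcal R_d(N,B,S)\ge\Delta^2/8-o(1)$$
*whenever $N\le d^a$ and one of the following holds:*

*(i) $B\le d^{1-c}$ and $S\le d^{2-c}$;*

*(ii) $S\le d^{1-c}$, with no restriction on $B$.*

*Proof.* We may take $N=\lfloor d^a\rfloor$. Apply Lemma 4 with $k$ large in terms of $a$ and $c$, and draw $w=u$ at random. We show that, for each value of the learner's seed, the laws of $M_N$ in the two studies are within $o(1)$ in total variation. This suffices, because no $h$ has PEHE below $\Delta^2/4$ for both $\tau\equiv0$ and $\tau\equiv\Delta$.

Case (ii) is proved in Appendix C. For case (i), let $u$ be uniform on the unit sphere and put $\zeta=c/20$.

*Splitting the record.* The kernel $\tilde p=2p_0-1/4$ is a probability distribution under which $T$ is a fair coin. We have
$$p_0=\tfrac18+\tfrac12\tilde p,\qquad p_1=\tfrac18(1+g)+\tfrac12\tilde p.$$
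Introduce a symbol $O$ that equals $(t,y)$ with probability $\{1+g((t,y),z)\}/8$, and equals $(t,\star)$ with probability $1/4$. Set $g((t,\star),\cdot)=0$. Replacing $\star$ by a draw from $\tilde p(y\mid t,z)$ gives a record from study $p_1$. The same construction with $g=0$ gives study $p_0$.

*Eliminating the queries.* Prepare $B$ independent sets of measurements of $u$ as in Lemma 3, and call their union the *bank*. We run the learner on the stream $(X_i,O_i)$. The only step that this stream cannot supply is a query with $O_i=(t,\star)$.

At such a step, let $A$ be the set of covariates that the learner would query in its current state with treatment $t$. Given $u$, the past, and the occurrence of this step, $X_i$ has law $\gamma(\cdot\mid A)$. This is because the probability of $(t,\star)$ does not depend on $X_i$. We discard $X_i$, draw $(x,u\cdot x)$ by Lemma 3 from an unused set of measurements, and draw $y$ from $\tilde p(y\mid t,u\cdot x)$. The learner receives $(x,t,4y)$.

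The probability that a query ever occurs in a region with $\gamma(A)<N^{-3}$ is $O(N^{-2})$. In that case, or if Lemma 3 returns nothing, the simulation stops. For every $u$ and in both studies, the simulated final state is therefore within $O(N^{-2})+\mathrm{negl}$ of the true one in total variation.

Once the bank and the simulation's coins are fixed, the simulation is a machine. It uses $S+O(\log d)$ bits, since it only adds a query counter and a stopping state. It is the same machine in both studies.

*Applying Theorem 2.* Let $V$ be the span of the bank vectors and put $n=d-\dim V$. Then $\dim V=O(d^{1-c+3\zeta})$, so $n\ge d/2$ for large $d$. Given the bank,
$$u=\bar u+\beta u',\qquad\beta=(1-\|\bar u\|^2)^{1/2},$$
where $\bar u\in V$ is known and $u'$ is a uniform unit vector in $V^\perp$. Since $\mathbb E\|\bar u\|^2=\dim V/d$, with probability $1-o(1)$ we have
$$\|\bar u\|\le d^{-c/3},\qquad \max_{i\le N}|\bar u\cdot X_i|\le d^{-c/4}.$$

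Condition also on the projections of all $X_i$ onto $V$, and suppose these bounds hold. What remains is a stream in $V^\perp$ with direction $u'$ and signals
$$g_i(o,z)=g(o,\bar u\cdot X_i+\beta z).$$
By Lemma 4(b), the left side of (1) is $O(d^{-\zeta k})$. Pad the stream with uninformative records to length $\lfloor n^{a+1}\rfloor$. Then (1) holds for large $d$ if $k>10(a+1)/\zeta$. Also $S+O(\log d)\le n^{2-10\zeta}$. Theorem 2 shows that the two conditional laws of the final state are within $o(1)$. The variables on which we conditioned have the same law in both studies, so averaging completes the proof. □

**Remark.** The learner may know $\sigma$, $\psi$ and $\Delta$. The bound extends to every baseline class containing Assumption 2, including networks with more neurons. It covers any acquisition rule and any training procedure that fit Definition 1. Only the information carried between records is limited.

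## 5. The Proposed Method

We now show that either large budget is enough. Both methods first produce a pair $(\hat\pi,\hat\mu)$, with $\hat\pi$ taking values in $[\eta,1-\eta]$. They then query $\lceil\varepsilon^{-2}\rceil$ fresh units and return $h=\hat\theta\cdot\phi$, where
$$\hat\theta\in\arg\min_{\|\vartheta\|\le1}\Big\|\sum_i\phi(X_i)\{T_i-\hat\pi(X_i)\}\{Y_i-\hat\mu(X_i)-T_i\,\vartheta\cdot\phi(X_i)\}\Big\|.\tag{2}$$
This step needs only $O(r^2)$ running sums.

Algorithm 1 balances the two groups against every possible baseline and uses no outcomes. Let $\mathcal F$ consist of the functions $\pm\phi_j/C_\phi$ and $\pm\phi_j\,\sigma(w'\cdot x)/C_\phi$, where $w'$ ranges over an $\varepsilon$-net of the ball of radius 2. We can arrange $\log|\mathcal F|=O(d\log(1/\varepsilon))$.

**Algorithm 1** Store

1. Set $\hat\pi\equiv1/2$ and $\hat\mu\equiv0$.
2. Store $Cd\varepsilon^{-2}\log(1/\varepsilon)$ fresh unlabeled records. Find $f\in\mathcal F$ maximizing the empirical mean of $(T-\hat\pi)f$, then discard the records.
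3. If that mean is at most $2\varepsilon$, stop. Otherwise, replace $\hat\pi$ by $\hat\pi+\varepsilon f$ clipped to $[\eta,1-\eta]$.
4. Repeat steps 2 and 3 for at most $\lceil\varepsilon^{-2}\rceil$ rounds.

Algorithm 2 instead learns the baseline from control outcomes.

**Algorithm 2** Label

1. Set $\hat\pi\equiv1/2$, $\lambda=\varepsilon^2/d$ and $n=\lceil d\varepsilon^{-4}\rceil$. For each $\beta\in\varepsilon^2\mathbb Z\cap[-1,1]$, set $w^\beta=0$.
2. Draw $I$ uniformly from $\{0,\dots,n-1\}$. For each of the next $I$ units, query the outcome and update every $w^\beta$ to
$$w^\beta+\lambda(1-T)\{Y-\beta-\sigma(w^\beta\cdot X)\}X,$$
projected onto the ball of radius 2.
3. Query $C\varepsilon^{-4}\log(1/\varepsilon)$ fresh units. Let $\hat\mu$ be the candidate $\beta+\sigma(w^\beta\cdot x)$ with the smallest squared loss on the controls.

**Theorem 6.** *For $\varepsilon\in(0,1/2)$, either algorithm followed by (2) has $\mathbb E\,\epsilon_{\rm PEHE}(h)=O(\varepsilon^2)$. Their costs are as follows, where $\tilde O$ hides powers of $\log(d/\varepsilon)$.*

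| | Records | Outcomes | Bits |
|---|---|---|---|
| Store | $\tilde O(d\varepsilon^{-4})$ | $\lceil\varepsilon^{-2}\rceil$ | $\tilde O(d^2\varepsilon^{-2})$ |
| Label | $\tilde O(d\varepsilon^{-4})$ | $\tilde O(d\varepsilon^{-4})$ | $\tilde O(d\varepsilon^{-2})$ |

*Proof.* Given $(\hat\pi,\hat\mu)$, a summand of (2) has mean $H(\theta-\vartheta)+e$, where
$$H=\mathbb E[\phi\phi^\top\pi(1-\hat\pi)]\succeq\eta^2I,\qquad e=\mathbb E[\phi\,(\pi-\hat\pi)(\mu-\hat\mu)].$$
The summands are bounded and affine in $\vartheta$. Their average is therefore within $O(\varepsilon)$ of its mean in root mean square, uniformly over $\|\vartheta\|\le1$. Comparing $\hat\theta$ with $\theta$ in (2) gives
$$\mathbb E\,\epsilon_{\rm PEHE}(h)=\mathbb E\|\hat\theta-\theta\|^2=O(\varepsilon^2+\mathbb E\|e\|^2).$$

For Algorithm 1, Hoeffding's inequality shows that, with probability $1-O(\varepsilon^2)$, all empirical means in all rounds are accurate to $\varepsilon$. On this event, each update has $\mathbb E[(\pi-\hat\pi)f]\ge\varepsilon$. Since $|f|\le1$, it decreases $\mathbb E(\pi-\hat\pi)^2$ by at least $\varepsilon^2$. This quantity starts below $1/4$, so the algorithm stops at step 3, with $\max_{f}\mathbb E[(\pi-\hat\pi)f]\le3\varepsilon$. As $\mathbb E|\sigma(w\cdot X)-\sigma(w'\cdot X)|\le\|w-w'\|$, we obtain $\|e\|=O(\varepsilon)$.

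For Algorithm 2, take $\beta$ within $\varepsilon^2$ of $w_0$. Let $v_i$ be its $i$-th iterate, and put $D_i=\mathbb E\{\sigma(v_i\cdot X)-\sigma(w\cdot X)\}^2$. Monotonicity and the Lipschitz bound give $(\sigma(z)-\sigma(z'))(z-z')\ge(\sigma(z)-\sigma(z'))^2$. Hence
$$\mathbb E\|v_{i+1}-w\|^2\le\mathbb E\|v_i-w\|^2-2\lambda\eta D_i+8\lambda\varepsilon^2+36\lambda^2d.$$
Summing gives $n^{-1}\sum_{i<n}D_i=O(\varepsilon^2)$. By Hoeffding's inequality, step 3 adds $O(\varepsilon^2)$ to the expected control loss. Overlap then gives $\mathbb E(\hat\mu-\mu)^2=O(\varepsilon^2)$, so $\mathbb E\|e\|^2=O(\varepsilon^2)$.

Finally, $O(\log(d/\varepsilon))$ bits per stored number make all rounding errors smaller than the errors above. Algorithm 1 evaluates $\phi$ and $\hat\pi$ on arrival, before rounding, and stores $\hat\pi$ as a list of elements of $\mathcal F$. The costs follow. □

**Corollary 7.** *Fix $a>1$ and $b,s>0$. If $s>2$, or if $s>1$ and $b>1$, then $\mathcal R_d(d^a,d^b,d^s)$ tends to zero polynomially fast. If $s<1$, or if $s<2$ and $b<1$, then $\liminf_{d\to\infty}\mathcal R_d(d^a,d^b,d^s)>0$.*

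*Proof.* Apply Theorem 6 with $\varepsilon$ a sufficiently small inverse power of $d$, and Theorem 5 with sufficiently small $c$. □

**Remark.** If $\pi$ were known, (2) with $\hat\pi=\pi$ and $\hat\mu=0$ would need only $\lceil\varepsilon^{-2}\rceil$ outcomes and $O(\log(1/\varepsilon))$ bits. Both thresholds in Corollary 7 are thus costs of the unknown treatment assignment.

## 6. Conclusion

In this paper, we determine which polynomial query and storage budgets permit consistent HTE estimation under single-neuron confounding. Unlabeled records can remove the dimension from the outcome budget entirely. However, any polynomial saving over $d$ outcomes requires $d^{2-o(1)}$ bits, however long a polynomial stream is available.

The lower bound concerns one pass with queries made on arrival. It does not cover a learner that returns to an earlier unit to request its outcome. Its error floor depends on the budget exponents and has not been optimized. Algorithm 1 searches a net exhaustively, so it establishes what the budgets allow without a polynomial running time.

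## Appendix A. Proof of Theorem 2

We may assume $S=\lfloor n^{2-10\zeta}\rfloor$. Put
$$L=n^{1-3\zeta},\qquad\delta=n^\zeta/\sqrt L,\qquad q=n^{1-6\zeta}.$$
Then $\delta\le n^{-\zeta}$, $q\delta^2=n^{-\zeta}$ and $S/q=o(L)$. A *cap* is a set $C(\xi)=\{u:|u\cdot\xi|>\delta\}$ with $\|\xi\|=1$. Since $|g_i|\le1/2$, the same transitions have positive probability under $P_0$ and $P_1$, and we consider only those.

For a finite measure $\nu$ on the sphere, write $|\nu|$ for its mass. Put $F_\nu(x)=\int g_i(o,u\cdot x)\,\nu(du)$, suppressing $i$ and $o$. Expanding the square and using (1),
$$\mathbb EF_\nu(X)^2\le\omega^2|\nu|^2+(\nu\otimes\nu)\{|u\cdot u'|>n^{-\zeta}\}.\tag{3}$$

### A.1. Measures with no heavy cap

**Lemma 8.** *If $\nu$ is a probability measure giving every cap mass at most $\omega^2$, then $\mathbb E(1+|F_\nu(X)|)^q\le1+1/N$.*

*Proof.* Write $F=F_\nu$. By (3), $\|F\|_2\le2\omega$. The Hessian is $\int g_i''\,uu^\top\,d\nu$. Its Frobenius norm is at most 1, and its operator norm is at most
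$$\sup_{\|\xi\|=1}\int(u\cdot\xi)^2\,d\nu\le\delta^2+\omega^2\le2\delta^2.$$
Let $F_j$ be the Hermite component of degree $j$. Since $j\le1+\sqrt{j(j-1)}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\nabla F\|^2=\sum_jj\|F_j\|_2^2\le\|F\|_2^2+\|F\|_2\big(\mathbb E\|\nabla^2F\|_{\rm F}^2\big)^{1/2}\le4\omega.$$

The function $\|\nabla F\|$ is $2\delta^2$-Lipschitz. By Proposition 1(b) and then 1(a), using $q\delta^2\to0$,
$$\mathbb Ee^{\pm2q(F-\mathbb EF)}\le\mathbb Ee^{8q^2\|\nabla F\|^2}\le e^{64q^2\omega}\,\mathbb Ee^{16q^2(\|\nabla F\|-\mathbb E\|\nabla F\|)^2}=O(1).$$
As $q|\mathbb EF|\le2q\omega$, it follows that $\mathbb Ee^{2q|F|}=O(1)$. Therefore
$$\mathbb E(1+|F|)^q\le1+q\,\mathbb E\big[|F|e^{q|F|}\big]\le1+O(q\omega)\le1+1/N.\qquad\square$$

### A.2. A large gain of information requires a cap

For $0\le i<j\le N$, define the likelihood ratio of the interval by
$$\Lambda_{ij}(m,m^*,u)=\frac{P_1(M_j=m^*\mid M_i=m,u)}{P_0(M_j=m^*\mid M_i=m)}.$$
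We write $\Lambda_{ij}$ for its value at $(M_i,M_j,u)$.

**Lemma 9.** *Fix $i<j$. For $i\le l<j$ and every triple of states, there is a union $\mathcal C_l(m,m',m^*)$ of at most $N\omega^{-2}+1$ caps such that*
$$P_1\big(\Lambda_{ij}>e^L,\ u\notin\mathcal C_l(M_i,M_l,M_j)\text{ for all }i\le l<j\big)=\mathrm{negl}.$$

*Proof.* Condition throughout on $M_i=m$, and let $\rho$ be the resulting law of $u$ under $P_1$. Fix a target state $m^*$, and put
$$H=\{u:\Lambda_{ij}(m,m^*,u)>e^L\},\qquad\alpha=\rho(H),\qquad p^*=P_0(M_j=m^*).$$
If $\alpha=0$, take all the unions to be empty. Otherwise, define measures $\nu_l^{m'}$ recursively, starting from the restriction $\nu_i^m=\rho|_H$.

Given $\nu_l^{m'}$, repeat the following operation. While the remaining mass exceeds $\alpha$ and some cap holds more than a fraction $\omega^2$ of it, delete that cap. Let $\mathcal C_l(m,m',m^*)$ be the union of the deleted caps, and let $\tilde\nu_l^{m'}$ be the remaining measure. Then set
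$$\nu_{l+1}^{m''}(du)=\mathbb E_0\big[\{1+g_{l+1}(O_{l+1},u\cdot X_{l+1})\}\,\tilde\nu_l^{M_l}(du)\ \big|\ M_{l+1}=m''\big].$$
All masses are at most $2^N\alpha$, which gives the stated number of caps. By induction on $l$,
$$P_0(M_l=m')\,\nu_l^{m'}(du)=P_1\big(M_l=m',\ u\in du\cap H,\ u\notin\mathcal C_{l'}(m,M_{l'},m^*)\text{ for }i\le l'<l\big).\tag{4}$$

Consider the potential
$$\Psi_l=\mathbb E_0\max\{|\nu_l^{M_l}|,2\alpha\}^q.$$
Deleting caps does not increase it. If the remaining mass is at most $\alpha$, multiplication by $1+g_{l+1}$ leaves it below $2\alpha$. Otherwise Lemma 8 applies to the normalized measure, and the multiplication increases the expected contribution by a factor of at most $1+1/N$. Averaging given $M_{l+1}$ does not increase the potential, by Jensen's inequality. Hence $\Psi_j\le e(2\alpha)^q$, and so
$$p^*|\nu_j^{m^*}|\le4\alpha\,(p^*)^{1-1/q}.$$

By (4), the probability in the lemma is the sum of the left side over $m^*$. Targets with $p^*<2^{-2S}$ contribute at most $4\cdot2^S\,2^{-2S(1-1/q)}=\mathrm{negl}$. For the other targets, the definition of $H$ gives $\alpha p^*\le e^{-L}P_1(M_j=m^*)$. They contribute at most $4\cdot2^{2S/q}e^{-L}=\mathrm{negl}$. □

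### A.3. Naming a cap requires an earlier gain of information

Introduce a witness $v=\sqrt L\,u+G$, where $G\sim\mathcal N(0,I_n)$ is independent of everything else. No machine sees $v$. Under $P_0$, the pair $(u,v)$ is independent of the stream.

For any machine $W$, with any finite number of states, define
$$\Lambda^W_l(m,u)=\frac{P_1(W_l=m\mid u)}{P_0(W_l=m)},\qquad \mathcal A_j=\{u\cdot v\le2\sqrt L\}\cap\{\Lambda_l^W(W_l,u)\le e^{3L}\text{ for all }l<j\}.$$

**Lemma 10.** *For every $j\le N$ and every function $f$ with values in $[0,1]$,*
$$\mathbb E_1[1_{\mathcal A_j}f(W_j,v)]\le\mathbb E_0f(W_j,v)+N\omega+\mathrm{negl}.$$

*Proof.* Put $f_l(m,v)=\mathbb E_0[f(W_j,v)\mid W_l=m,v]$. For $l<j$, define
$$\nu_{m,v}(du)=\frac{P_1(\mathcal A_{l+1},W_l=m\mid u,v)}{P_0(W_l=m)}\,P(du\mid v).$$
The first factor is at most $e^{3L}$, and it vanishes unless $u\cdot v\le2\sqrt L$. With respect to the uniform measure, $P(du\mid v)$ has density proportional to $e^{\sqrt L\,u\cdot v}$. Its normalizing constant is at least 1 by Jensen's inequality. Thus $\nu_{m,v}$ has density at most $e^{5L}$.

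For this measure, the last term of (3) is at most $2\exp(10L-n^{1-2\zeta}/2)=\mathrm{negl}$. Therefore
$$\mathbb E|F_{\nu_{m,v}}(X)|\le\omega|\nu_{m,v}|+\mathrm{negl}.$$
Also $\mathbb E_0|\nu_{W_l,v}|=P_1(\mathcal A_{l+1})\le1$.

The event $\mathcal A_{l+1}$ is determined by $(u,v,W_0,\dots,W_l)$. Expand the likelihood factor $1+g_{l+1}$ of the next record. The term 1 turns $f_{l+1}$ into $f_l$, and the term $g_{l+1}$ is bounded by the preceding display. Since $\mathcal A_{l+1}\subseteq\mathcal A_l$,
$$\mathbb E_1[1_{\mathcal A_{l+1}}f_{l+1}(W_{l+1},v)]\le\mathbb E_1[1_{\mathcal A_l}f_l(W_l,v)]+\omega+\mathrm{negl}.$$
Sum over $l<j$, and use that $(W_0,v)$ has the same law under $P_0$ and $P_1$. □

### A.4. Closing the loop

Let $\mathcal G_j$ be the event that $\Lambda_{i'j'}\le e^L$ for all $i'<j'<j$. Fix $i\le l<j$, and consider the machine
$$W_{l'}=(M_{\min(l',i)},\,M_{\min(l',l)},\,M_{l'}).$$
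Given $u$, the states form a Markov chain under both $P_0$ and $P_1$. Hence $\Lambda^W_{l'}$ is a product of at most three interval ratios, each ending by time $l'$. It follows that
$$\mathcal G_j\cap\{u\cdot v\le2\sqrt L\}\subseteq\mathcal A_j.$$
The second event on the left fails with negligible probability.

Let $f(W_j,v)$ indicate that $|v\cdot\xi|\ge n^\zeta/2$ for some cap $C(\xi)$ used in $\mathcal C_l(M_i,M_l,M_j)$. Under $P_0$, these polynomially many caps are independent of $v$, and each $v\cdot\xi$ is sub-Gaussian with proxy at most 2. Thus $\mathbb E_0f=\mathrm{negl}$.

Under $P_1$, suppose $u$ lies in one of the caps, and let $C(\xi)$ be the first such cap. Then $|v\cdot\xi|\ge n^\zeta-|G\cdot\xi|$, and $\xi$ is independent of $G$. So $f=1$ on this event, except with negligible probability. Lemma 10 now gives
$$P_1\big(\mathcal G_j,\ u\in\mathcal C_l(M_i,M_l,M_j)\big)\le N\omega+\mathrm{negl}.$$

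If $\mathcal G_{N+1}$ fails, there are $i<j$ for which $\mathcal G_j$ holds and $\Lambda_{ij}>e^L$. Lemma 9 and a union bound over at most $N^3$ triples $(i,l,j)$ give
$$P_1(\mathcal G_{N+1}^c)\le N^4\omega+\mathrm{negl}.$$
Finally, apply Lemma 10 with $W=M$. For every set $E$ of states,
$$P_1(M_N\in E)\le P_0(M_N\in E)+N^4\omega+N\omega+\mathrm{negl}\le P_0(M_N\in E)+3/N.\qquad\square$$

## Appendix B. Proof of Lemma 3

Arrange the vectors into $\kappa^2$ independent matrices $\Gamma\in\mathbb R^{d\times\kappa}$. Let $\xi$ be uniform on $\{\pm\kappa^{-1/2}\}^\kappa$. Then $\Gamma\xi\sim\gamma$, and $u\cdot\Gamma\xi=\xi\cdot\Gamma^\top u$ is known. Put
$$\alpha=\gamma(A),\qquad R(\Gamma)=P_\xi(\Gamma\xi\in A)/\alpha,$$
so that $\mathbb ER=1$.

Fix an integer $p\ge2$ and take independent copies $\xi_1,\dots,\xi_p$. Except with negligible probability, their pairwise inner products are at most $\kappa^{-1/4}$ in absolute value. The joint covariance of $\Gamma\xi_1,\dots,\Gamma\xi_p$ is then at most $(1+p\kappa^{-1/4})I$. By Proposition 1(c) and $\alpha\ge d^{-C}$,
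$$\mathbb ER^p\le\alpha^{-p}\big(\alpha^{p/(1+p\kappa^{-1/4})}+\mathrm{negl}\big)=1+o(1).$$
Thus $\mathbb E(R-\kappa)_+\le2\kappa^{1-p}$ for large $d$. Since $p$ is arbitrary, this expectation is negligible.

Process the matrices in turn, accepting each with probability $\min(R,\kappa)/\kappa$. For the first accepted matrix, draw $\xi$ conditionally on $\Gamma\xi\in A$, and output $x=\Gamma\xi$ with its index. Each trial succeeds with probability at least $1/(2\kappa)$, so all trials fail with negligible probability.

Let $Q$ be the law of $(\Gamma,\xi)$ conditioned on $\Gamma\xi\in A$. Under $Q$, the vector $\Gamma\xi$ has law $\gamma(\cdot\mid A)$. The accepted pair has law proportional to $\min(1,\kappa/R)\,dQ$. This measure is dominated by $Q$ and has mass $1-\mathbb E(R-\kappa)_+$. Its normalization is therefore within $\mathrm{negl}$ of $Q$. □

## Appendix C. Proof of Theorem 5(ii)

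Reveal all outcomes to the learner, and assume $S=\lfloor d^{1-c}\rfloor$. Draw $u\sim\mathcal N(0,I_d/d)$, so that $\|u\|\le2$ except with negligible probability. Put $j=\lceil6a/c\rceil$.

Fix a time, a state and a value $o=(t,y)$. The update rule partitions $\mathbb R^d$ into at most $2^S$ cells according to the next state. Let $A$ be the cell containing $X$, abbreviate $g=g(o,\cdot)$, and define
$$D(u)=\mathbb E\big|\mathbb E[g(u\cdot X)\mid A]\big|,\qquad J(u)=\sum_{l<j}\mathbb E\big\|\mathbb E[g^{(l)}(u\cdot X)X^{\otimes l}\mid A]\big\|_{\rm F}.$$
The expectations in this display are over $X$, with $u$ fixed.

We first show that $J$ is small for typical $u$. Draw $X$ and $X'$ independently given the cell $A$. Then
$$\mathbb E_uJ(u)^2\le j\sum_{l<j}\mathbb E\big[(X\cdot X')^l\,\mathbb E_u\{g^{(l)}(u\cdot X)g^{(l)}(u\cdot X')\}\big].$$
Cells of measure below $2^{-2S}$ have total mass at most $2^{-S}$. On the other cells, $(X,X')$ has density at most $2^{2S}$ with respect to $\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$, Bernstein's inequality shows that the Gram matrix of $(X,X')/\sqrt d$ is within $d^{-c/3}$ of $I_2$, except with probability $\exp(-\Omega(d^{1-2c/3}))$. The same event therefore fails with negligible probability for our pair.

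That Gram matrix is the conditional covariance of $(u\cdot X,u\cdot X')$. Lemma 4(b), with the Cauchy–Schwarz inequality on the exceptional event, gives
$$\mathbb E_uJ(u)^2=O\big(d^{\,j-c(k-j)/3}\big)+\mathrm{negl}.$$
For sufficiently large $k$, the set $\{J\le N^{-2}\}$ has probability at least $1/2$.

By Proposition 1(a), except with probability $\exp(-d^{1-2c/3}/2)$, the vector $u$ lies within $d^{-c/3}$ of some $u_0$ in this set. Expanding $g(u\cdot X)$ around $u_0\cdot X$ to order $j-1$ then gives
$$D(u)\le J(u_0)+O\big(\mathbb E|(u-u_0)\cdot X|^j\big)=O(N^{-2}).$$
There are at most $4N2^S$ choices of time, state and $o$. By a union bound, this estimate holds for all of them simultaneously, except with negligible probability.

Finally, let the $i$-th hybrid draw its first $i$ records from $p_1$ and the rest from $p_0$. Consecutive hybrids have the same law of $(u,M_{i-1})$ and the same transitions after step $i$. Since $p_1-p_0=g/8$, their laws of $(u,M_i)$ differ in total variation by at most the expectation of $\sum_oD(u)$, evaluated at the state $M_{i-1}$. This is $O(N^{-2})$. Summing over $i$ shows that the two laws of $M_N$ are within $O(1/N)$. □
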